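# Tensor Discriminant Analysis with Unrecorded Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the covariate-adjusted tensor classification (CATCH) model, the entries of a tensor that discriminate between classes are defined after adjustment for $q$ covariates. We ask whether these entries can be found when the covariates were never recorded. The covariates may differ between classes, and their effects on the tensor may have any strength. Suppose that there are $n$ observations and $p\ge n$ entries, and that no entry has leverage above $h\le p^{-1/2}$ in the covariate effects. For fixed $q$, we show that the minimax threshold for exact variable selection is of order

$$\sqrt{\frac{\log p}{n}}\left(1+\frac{h\sqrt{np}}{\log p}\right)^{q/(2q+1)}.$$

Hence the missing covariates cost nothing in rate exactly when $h=O(\log p/\sqrt{np})$. Beyond that point, each additional covariate changes the exponent. The threshold is attained by a combination of ridge regressions with a negative penalty, which removes confounders that are too weak for principal component analysis. The result fails without the separable covariance of the tensor model.

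**Key Words:** Hidden confounding; linear discriminant analysis; minimax rate; separable covariance; variable selection; weak factors.

## 1 Introduction

Groups compared in an imaging study often differ in age, sex or scanning site, and such variables also affect the image. A voxel can therefore separate the groups without having any direct relation to the diagnosis. Pan, Mai and Zhang (2019) address this with the CATCH model, which defines a sparse discriminant tensor after regression on the covariates. Their Example 1 shows that omitting a single covariate can change the set of voxels used by the best classifier. Their remedy is to include the covariate, which requires that someone measured it.

In this article we ask how large a direct effect must be for it to be found *without* the covariates. Strong covariates can be reconstructed from the images, and very weak ones do no harm. The difficulty lies in between. A covariate that contributes variance well below $\sqrt{p/n}$ is invisible to principal component analysis (Baik et al., 2005; Paul, 2007), yet it can bias a voxel by many standard errors. We show that part of this bias can be removed, and we determine how much.

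Optimality theory for sparse discriminant analysis is available for vectors (Kolar and Liu, 2015) and for tensors (Min et al., 2023). Low-rank and envelope structures are studied by Chen et al. (2024) and Wang et al. (2024). In these models the target is a function of the class means and the within-class covariance of the predictor, and there are no hidden covariates.

The closest earlier work concerns hidden confounders in vector data. Following Leek and Storey (2007), Wang et al. (2017) obtain oracle performance in multiple testing when the confounders are pervasive, and McKennan and Nicolae (2019) allow considerably weaker ones. Ćevid et al. (2020) and Guo et al. (2022) treat sparse regression under dense confounding. The oracle guarantees in these papers rest on a lower bound for the strength of the confounders. We impose no such bound. To our knowledge, the resulting rate is new even when the noise covariance is known to be the identity.

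Several of our tools are borrowed. Iterated Tikhonov regularization and polynomial acceleration are classical (Engl et al., 1996), and the usefulness of negative ridge penalties was observed by Kobak et al. (2020). Lemma B.2 is an elementary relative of the anisotropic laws of Knowles and Yin (2017), with unbounded spikes allowed. The lower bound combines bidiagonalization (Golub and Kahan, 1965), sequential Gaussian conditioning (Bolthausen, 2014) and a truncated second moment (as in Perry et al., 2018). Exponents that depend on the number of latent components also occur for finite mixtures (Heinrich and Kahn, 2018).

Section 2 gives the model, Section 3 the estimator, and Section 4 the matching bounds. Section 5 discusses their scope. All proofs are in Sections A–D.

### 1.1 Notation

For a tensor in $\mathbb R^{p_1\times\cdots\times p_M}$, $M\ge2$, let $p=\prod_m p_m$ and $p_{-m}=p/p_m$. Entries are indexed by $j\le p$ after vectorization, and $\mathbf X_{(m)}$ is the mode-$m$ matricization. We write $\|\cdot\|$ for the Euclidean or operator norm. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector, or the largest absolute row sum of a matrix. Constants $c,C$, including those implicit in $\lesssim$ and $\asymp$, depend only on $M$ and on the numbers $K,q,\kappa$ introduced below. We use throughout

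$$\tau=\sqrt{\frac{\log p}{n}},\qquad \rho=\sqrt{\frac pn},\qquad \zeta=\frac{h\rho}{\tau^2}=\frac{h\sqrt{np}}{\log p},\qquad \psi=\tau(1+\zeta)^{q/(2q+1)}.$$

## 2 The CATCH Model without Its Covariates

### 2.1 The model and the parameter space

The CATCH model for a label $Y\in\{1,\dots,K\}$, covariates $\mathbf U\in\mathbb R^q$ and a tensor $\mathbf X$ can be written as

$$\mathbf U\mid(Y=k)\sim N(\phi_k,\Psi),\qquad \mathrm{vec}(\mathbf X)\mid(\mathbf U,Y=k)\sim N(\mu_k+A\mathbf U,\Sigma),\tag{2.1}$$

where $A\in\mathbb R^{p\times q}$ and $\Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_1$. The vectorized discriminant tensors, the discriminative set and the smallest signal are

$$\beta_k=\Sigma^{-1}(\mu_k-\mu_1),\qquad \mathcal D=\{j:\max_k|\beta_{kj}|>0\},\qquad b_{\min}=\min_{j\in\mathcal D}\max_k|\beta_{kj}|.$$

We observe $n$ independent tensors with fixed labels, $n_k$ of them in class $k$. We do not observe $\mathbf U$, so we may take $\Psi=I$. With $\gamma_k=\phi_k-\phi_1$, the observable within-class covariance is $\Sigma+AA^\top$, and the observable mean differences are

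$$\delta_k=\Sigma\beta_k+A\gamma_k.\tag{2.2}$$

Fix $\kappa\ge K\ge 2$. Let $\mathcal P(q,h)$ be the set of models that satisfy the following conditions for all $m$ and $k$.

- **(C1)** $\|\Sigma_m\|\le\kappa$ and $\|\Sigma_m^{-1}\|_\infty\le\kappa$.
- **(C2)** $\|\gamma_k\|\le\kappa$, $\|\beta_k\|\le\kappa$ and $\|\beta_k\|_1\le\kappa\rho$.
- **(C3)** $\|Aw\|_\infty^2\le h\|Aw\|^2$ for every $w\in\mathbb R^q$.

Condition (C1) covers autoregressive factors. The $\ell_1$ bound in (C2) is our only sparsity requirement, and it follows from the $\ell_2$ bound if $|\mathcal D|\le p/n$. Condition (C3) says that each row of $A$ has leverage at most $h$. For example, a single covariate acting equally on $1/h$ voxels satisfies it. Some condition of this kind is needed, because a covariate acting on one voxel can imitate a direct effect. The singular values of $A$ are unrestricted.

### 2.2 The role of the tensor structure

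**Proposition 1.**

*(a) If $2q<\min_m p_{-m}$, the distribution of $\mathbf X$ given $Y$ determines $\Sigma$ and $AA^\top$. If also $2d\kappa^{4M}h<1$, it determines every $\beta_k$ among the models in $\mathcal P(q,h)$ with $|\mathcal D|\le d$.*

*(b) Suppose that separability is dropped, and that (C1) is imposed on $\Sigma$ itself. Let $q=1$, $p\ge\max(n,4)$ and $2/p\le h\le1$. Then there are models satisfying (C1)–(C3) with $b_{\min}=\sqrt h/2$ that have different discriminative sets and the same distribution of $\mathbf X$ given $Y$.*

Thus, without separability, no sample size reveals all direct effects of size $\sqrt h/2$.

## 3 Estimation Procedure

### 3.1 Sample splitting

Split each class into two halves. The differences of sample means give two independent estimates $\widehat\delta_k,\widehat\delta_k'$ of $\delta_k$. Orthonormal contrasts within the halves give $n-2K$ independent $N(0,\Sigma+AA^\top)$ vectors, which are independent of these means. Divide them into $2q+4$ batches of size $N=\lfloor (n-2K)/(2q+4)\rfloor$, each stored as an $N\times p$ matrix.

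### 3.2 Estimation of $\Sigma$

Let $X$ be the first batch, and let $P$ project onto the eigenvectors of $XX^\top$ with the $N-q$ smallest eigenvalues. Fold the rows of $PX$ into tensors $\widetilde{\mathbf X}^i$. We apply the mode-wise moment estimator of Pan et al. (2019) to these tensors:

$$S_m=\frac{\sum_i\widetilde{\mathbf X}^i_{(m)}(\widetilde{\mathbf X}^i_{(m)})^\top}{(N-q)p_{-m}},\qquad \widehat\Sigma=\Big(\frac{\operatorname{tr}S_1}{p_1}\Big)^{1-M}S_M\otimes\cdots\otimes S_1.\tag{3.1}$$

All other batches are whitened, that is, multiplied on the right by $\widehat\Sigma^{-1/2}$.

### 3.3 Adjustment of the mean difference

From the second batch $W$, compute $s=\lambda_{\min}(WW^\top)-C_1\sqrt{np}$, where $C_1$ is a constant specified in Section B. For each remaining batch $W$, define

$$R=(1+\widehat t)\{I-W^\top(WW^\top-sI)^{-1}W\},\qquad \widehat t=\operatorname{tr}(WW^\top-sI)^{-1}.\tag{3.2}$$

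Up to a scalar, $Rv$ is the residual of a ridge regression of $v$ on the rows of $W$, with penalty $-s$. Label these operators $R_l,R_l'$ for $l=1,\dots,q+1$. For a given class $k\geq2$, set

$$v_0=\widehat\Sigma^{-1/2}\widehat\delta_k,\qquad v_l=R_lv_{l-1}.$$

Define $v_l'$ in the same way from $\widehat\delta_k'$ and $R_l'$.

### 3.4 Estimation of $\beta_k$

For $\mathbf c\in\mathbb R^{q+1}$, write $v(\mathbf c)=\sum_{l=1}^{q+1}c_lv_l$, and similarly $v'(\mathbf c)$. Our estimator is

$$\widehat{\mathbf c}=\arg\min_{\sum_lc_l=1}\Big\{\langle v(\mathbf c),v'(\mathbf c)\rangle+\frac{\tau^2}{h}\|\mathbf c\|^2\Big\},\qquad \widehat\beta_k=\widehat\Sigma^{-1/2}v(\widehat{\mathbf c}).\tag{3.3}$$

If an inverse or the minimizer does not exist, set $\widehat\beta_k=0$. The computation takes $O\{np(n+\sum_mp_m)\}$ operations and never forms a $p\times p$ matrix.

## 4 Theory

We impose one condition on the design.

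- **(C4)** For a sufficiently large constant $C_0$, we have $C_0\log p\le n\le p$ and $0<h\le p^{-1/2}$. Moreover $n_k\ge n/\kappa$, $p_m\le\kappa p_{-m}$ and $p_m^2\le\kappa np_{-m}$ for all $k,m$.

The last two inequalities hold for tensors of order $M\ge3$ with comparable sides. For square matrices they ask that $n$ be at least of the order of the side length.

**Theorem 1.** *Assume (C4). There is a constant $C$ such that, for every model in $\mathcal P(q,h)$, with probability at least $1-p^{-1}$,*

$$\max_{k\ge 2}\|\widehat\beta_k-\beta_k\|_\infty\le C\psi.$$

*On this event, $\{j:\max_k|\widehat\beta_{kj}|>C\psi\}=\mathcal D$ whenever $b_{\min}>2C\psi$.*

**Theorem 2.** *Assume (C4). There is a constant $c>0$ with the following property. For every selection rule $\widehat{\mathcal D}$, some model in $\mathcal P(q,h)$ with $\Sigma=I$, $|\mathcal D|=1$ and $b_{\min}\ge c\psi$ has $\Pr(\widehat{\mathcal D}\ne\mathcal D)\ge1/2$.*

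Applying Theorem 2 to the location of the largest estimated coefficient shows that $\psi$ is also the minimax rate for estimating the discriminant tensors in the maximum norm.

If $\mathbf U$ is recorded, the threshold is of order $\tau$. Indeed, given the covariates, the least squares estimate of $\mu_k-\mu_1$ is normal with covariance $O_P(1/n)\Sigma$. Multiplying it by an independent $\widehat\Sigma^{-1}$ gives error $O_P(\tau)$, and the case $A=0$ in Section D gives the lower bound. The price of not recording the covariates is therefore the factor $(1+\zeta)^{q/(2q+1)}$.

**Example 1.** If the covariate effects are spread evenly, so that $h\lesssim \log p/p$, then $\psi\asymp\tau$ whatever their strength. If instead $p\asymp n$ and $h=p^{-1/2}$, the thresholds are as follows, up to logarithmic factors.

| Unrecorded covariates | 0 | 1 | 2 | 3 | $q$ |
|---|---|---|---|---|---|
| Threshold | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-3/10}$ | $n^{-2/7}$ | $n^{-(q+1)/(4q+2)}$ |

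By Proposition 1(b), without separability one covariate already forces a threshold of order at least $n^{-1/4}$.

The exponent has a simple interpretation. Left alone, covariates of strength $\lambda<\rho$ bias a voxel by about $\sqrt{h\lambda}$. They can be cancelled by a polynomial of degree $q$ in $AA^\top$, but each degree multiplies the noise by $\rho/\lambda$. The two errors balance when $\sqrt{h\lambda}=\tau(\rho/\lambda)^q$, which gives $\psi$.

An upper bound on $q$ is enough to run the method. The proof then gives the exponent that corresponds to $\operatorname{rank}(A)$.

## 5 Discussion

A tensor can stand in for its missing covariates at no cost in rate if their effects are spread over at least about $\sqrt{np}/\log p$ entries. For more localized effects, the loss is polynomial in $\zeta$ and depends on the number of covariates.

Our results concern the discriminant tensors and their support. They do not assert that the Bayes error with recorded covariates can be reached, which Example 1 of Pan et al. (2019) rules out in general. We have not determined the rate for $h>p^{-1/2}$, for $n>p$ or for growing $q$. The sample splitting serves the proof, and we have not studied numerical performance.

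# Supplementary Materials

## A Proof for Proposition 1

**(a)** Suppose $\Sigma+AA^\top=\Sigma'+A'A'^\top$. Then $\Sigma^{-1}\Sigma'-I$ has rank at most $2q$. The eigenvalues of $\Sigma^{-1}\Sigma'$ are the products of eigenvalues of the factors $\Sigma_m^{-1}\Sigma_m'$. If factor $m$ has two distinct eigenvalues, at least $p_{-m}>2q$ of these products differ from one, a contradiction. So $\Sigma'$ is a multiple of $\Sigma$, and the rank bound gives $\Sigma'=\Sigma$. Hence $AA^\top=A'A'^\top$.

By (2.2), $z=\beta_k-\beta_k'$ equals $\Sigma^{-1}Aw$ for some $w$. Conditions (C1) and (C3) give $\|z\|_\infty^2\le\kappa^{4M}h\|z\|^2\le2d\kappa^{4M}h\|z\|_\infty^2$. Thus $z=0$.

**(b)** Take a set $\mathcal S$ of $\lceil1/h\rceil+1$ entries, and let $b=\sqrt h/2$. For $j\in\mathcal S$, let $\mu_1=0$, $\phi_1=0$ and

$$A=b\mathbf 1_{\mathcal S\setminus\{j\}},\qquad \Sigma=I-AA^\top,\qquad \beta_k=be_j,\qquad\gamma_k=1\quad(k\ge2).$$

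Then $\|A\|^2\le1/2$, $\|\Sigma^{-1}\|_\infty\le2$, and (C2) and (C3) hold. The within-class covariance is $I$ and $\delta_k=b\mathbf 1_{\mathcal S}$. Neither depends on $j$. □

## B Technical Lemmas for the Proof of Theorem 1

"With high probability" means with probability at least $1-Cp^{-3}$. Taking $C_0$ large makes $\tau$ small and $n,p$ large. Note that $\rho\ge1$ and $h\rho\le n^{-1/2}\le\tau$.

We use a standard consequence of Bernstein's inequality and a net argument (see Vershynin, 2018, Chapters 2 and 4). If the $N$ rows of $E$ are independent $N(0,\Lambda)$ and $t\ge1$, then with probability at least $1-2e^{-t}$,

$$\|EE^\top-\operatorname{tr}(\Lambda)I\|\le C\{\|\Lambda\|_F\sqrt{N+t}+\|\Lambda\|(N+t)\}.\tag{B.1}$$

With $N=1$, this is the usual bound for a Gaussian quadratic form.

**Lemma B.1.** *With high probability, $\|\widehat\Sigma-\Sigma\|\lesssim\tau$ and $\|\widehat\Sigma^{-1}\|_\infty+\|\Sigma\widehat\Sigma^{-1}\|_\infty\lesssim1$.*

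**Proof of Lemma B.1.** Let $\Pi_A$ project onto the column space of $A$. Write $X=E+F$, where $E$ has independent $N(0,\Sigma)$ rows and $F=F\Pi_A$. Then

$$XX^\top=E\Pi_A^\perp E^\top+X\Pi_AX^\top.$$

By (B.1), the first term is within $C\sqrt{np}$ of $aI$, where $a=\operatorname{tr}(\Sigma\Pi_A^\perp)$. The second is positive semidefinite with rank at most $q$. Hence $PXX^\top P\preceq(a+C\sqrt{np})P$, and subtracting the first term gives $\|PX\Pi_A\|^2\lesssim\sqrt{np}$. Since $\|E\Pi_A\|_F^2\lesssim n$, we obtain

$$\|PF\|_F^2\lesssim\sqrt{np}.\tag{B.2}$$

Put $\Sigma_m^*=\Sigma_m\prod_{l\ne m}(\operatorname{tr}\Sigma_l/p_l)$ and $t=p_m+\log p$. For a unit vector $z\in\mathbb R^{p_m}$, let $V_z$ be the $p\times p_{-m}$ matrix that contracts mode $m$ with $z$. Its columns are orthonormal. Let $G_z=EV_zV_z^\top E^\top-p_{-m}(z^\top\Sigma_m^*z)I$. Then

$$(N-q)p_{-m}\,z^\top(S_m-\Sigma_m^*)z=\operatorname{tr}(PG_z)+2\langle PF,EV_zV_z^\top\Pi_A\rangle+\|PFV_z\|_F^2.$$

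By (B.1), with high probability the following hold for all $z$ in a $1/4$-net of size at most $9^{p_m}$:

$$|\operatorname{tr}G_z|\lesssim\sqrt{np_{-m}t}+t,\quad \|G_z\|\lesssim\sqrt{p_{-m}(n+t)}+n+t,\quad \|EV_zV_z^\top\Pi_A\|_F^2\lesssim n+t.$$

We have $|\operatorname{tr}(PG_z)|\le|\operatorname{tr}G_z|+q\|G_z\|$. By (C4), each of $n$, $t$ and $\sqrt{np}$ is $O(\sqrt{np_{-m}t})$. Together with (B.2), this gives

$$\|S_m-\Sigma_m^*\|\lesssim \epsilon_m:=\sqrt{t/(np_{-m})}.$$

Condition (C4) implies $\epsilon_m\lesssim\tau$ and $\sqrt{p_m}\,\epsilon_m\lesssim1$. Replacing $S_m$ by $\Sigma_m^*$ in (3.1) returns $\Sigma$, so the first claim follows.

Both $S_m^{-1}\Sigma_m^*-I$ and its transpose have $\|\cdot\|_\infty$ norm at most $C\sqrt{p_m}\,\epsilon_m\lesssim1$. This norm is multiplicative over Kronecker products, so (C1) gives the second claim. □

From now on we condition on a $\widehat\Sigma$ that satisfies Lemma B.1. The rows of a whitened batch have covariance $\Omega=S+\Gamma$, where

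$$S=\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2},\qquad\|S-I\|\lesssim\tau,\qquad\Gamma=\widehat\Sigma^{-1/2}AA^\top\widehat\Sigma^{-1/2}.$$

Let $\Pi$ project onto the range of $\Gamma$. Consider any fixed subspace $\mathcal V$ of dimension at most $q+2$ that contains this range. Let $V$ and $V_\perp$ be orthonormal bases of $\mathcal V$ and its complement, and put $W_1=WV$ and $W_2=WV_\perp$. By (B.1), with high probability,

$$\|W_2W_2^\top-\operatorname{tr}(S)I\|\le C_2\sqrt{np}.\tag{B.3}$$

Since $W_1$ has rank less than $N$, this implies $|\lambda_{\min}(WW^\top)-\operatorname{tr}S|\le C_2\sqrt{np}$. We take $C_1=2C_2+1$ and also condition on a second batch that satisfies this bound. For any later batch, (B.3) gives

$$\sqrt{np}\,I\preceq W_2W_2^\top-sI\preceq C\sqrt{np}\,I.\tag{B.4}$$

**Lemma B.2.** *There is a number $t_1\asymp1/\rho$, the same for all later batches, with the following property. Define*

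$$\bar R=(I+t_1\Gamma)^{-1},\qquad\|v\|_*^2=\rho^{-1}\|\Pi^\perp v\|^2+v^\top\Pi\bar R\Pi v.$$

*For any fixed $u,v\in\mathbb R^p$, with high probability,*

$$|u^\top(R-\bar R)v|\lesssim\tau\|u\|_*\|v\|_*,\qquad\|Rv\|_*\lesssim\|v\|_*.$$

**Proof of Lemma B.2.** Let $\mathcal V$ be spanned by $u$, $v$ and the range of $\Gamma$. We identify vectors in $\mathcal V$ with their coordinates in $V$. Put $G=(W_2W_2^\top-sI)^{-1}$.

*Step 1: the trace.* Let $t_0$ be the expectation of

$$\sum_{i=1}^N1/\max\{\lambda_i(WW^\top)-s,\sqrt{np}\}.$$

By interlacing, replacing one row of $W$ changes this sum by at most $2/\sqrt{np}$. By the bounded differences inequality, the sum is within $C\tau/\rho$ of $t_0$ with high probability. Under (B.4), the sum equals $\widehat t$, while $|\widehat t-\operatorname{tr}G|\le(q+2)\|G\|$ and $\operatorname{tr}G\asymp1/\rho$. Therefore

$$t_0\asymp1/\rho,\qquad|\widehat t-t_0|+|\operatorname{tr}G-t_0|\lesssim\tau/\rho.\tag{B.5}$$

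Set $t_1=t_0/(1+t_0)$.

*Step 2: compression to $\mathcal V$.* Gaussian regression gives $W_1=W_2B+ZD^{1/2}$, where $Z$ is standard normal and independent of $W_2$. Here $B=\Omega_{22}^{-1}\Omega_{21}$ and $D=\Omega_{11}-\Omega_{12}B$. Since $\Omega_{21}=V_\perp^\top(S-I)V$, we have $\|B\|\lesssim\tau$ and $\|D-I-V^\top\Gamma V\|\lesssim\tau$. By (B.1), with high probability,

$$\|W_2B\|\lesssim\tau\sqrt n,\qquad\|Z\|\lesssim\sqrt n,\qquad\|Z^\top GZ-\operatorname{tr}(G)I\|\lesssim\tau/\rho.$$

Let $H=W_1^\top GW_1$ and $H_0=t_0(I+V^\top\Gamma V)$. Because $\|G\|\le1/(n\rho)$, these bounds give $\|D^{-1/2}HD^{-1/2}-t_0I\|\lesssim\tau t_0$. Hence

$$H=H_0^{1/2}(I+\Delta)H_0^{1/2},\qquad\|\Delta\|\le C\tau\le1/2.$$

Put $F=(I+H)^{-1}$ and $F_0=(I+H_0)^{-1}$. The Woodbury identity gives $V^\top RV=(1+\widehat t)F$, and the definition of $t_1$ gives $V^\top\bar RV=(1+t_0)F_0$.

*Step 3: the bilinear bound.* We have $F-F_0=-FH_0^{1/2}\Delta H_0^{1/2}F_0$. Also $\|H_0^{1/2}FH_0^{1/2}\|\le2$, because $F\preceq H^{-1}\preceq2H_0^{-1}$. It follows that

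$$\|H_0^{1/2}Fv\|\le2\|H_0^{1/2}F_0v\|\lesssim\|v\|_*.\tag{B.6}$$

For the last inequality, consider an eigenvalue $\lambda$ of $\Gamma$. The corresponding eigenvalue of $F_0H_0F_0$ is $t_0(1+\lambda)/\{1+t_0(1+\lambda)\}^2$. This is at most $t_0$ when $\lambda=0$, and it is always at most $1/(1+t_1\lambda)$.

Consequently $|u^\top(F-F_0)v|\lesssim\tau\|u\|_*\|v\|_*$. Since $|u^\top F_0v|\le\rho\|u\|_*\|v\|_*$, (B.5) proves the first claim. On the same event it holds for all pairs of vectors in $\mathcal V$.

*Step 4: the norm bound.* Taking $u$ to be a unit vector in the range of $\Gamma$ gives $\|\Pi Rv\|\le\|\Pi\bar Rv\|+C\tau\|v\|_*\lesssim\|v\|_*$. Next, $Rv=(1+\widehat t)(v-W^\top\omega)$ with $\omega=GW_1Fv$. By (B.6),

$$\|\omega\|^2\le\|G\|\,\|H^{1/2}Fv\|^2\lesssim\|v\|_*^2/\sqrt{np}.$$

By (B.1), $\|W\Pi^\perp\|^2\lesssim p$. Thus $\|\Pi^\perp W^\top\omega\|^2\lesssim\rho\|v\|_*^2$, which proves the second claim. □

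## C Proof for Theorem 1

Fix $k$ and omit it from the notation. Put

$$b=\widehat\Sigma^{-1/2}\Sigma\beta,\qquad g=\widehat\Sigma^{-1/2}A\gamma,\qquad\bar v_l=\bar R^l(b+g).$$

Then $v_0=\bar v_0+\xi$, where $\xi\sim N(0,\nu\Omega)$ and $\nu\lesssim1/n$. Let $\lambda_i$ be the nonzero eigenvalues of $\Gamma$. For any function $f$,

$$\|f(\Gamma)g\|^2\le\kappa^2\max_i\lambda_if(\lambda_i)^2.\tag{C.1}$$

*Step 1: concentration of the iterates.* We have $\|b\|_*\lesssim1$, and (C.1) gives $\|g\|_*^2\le\kappa^2/t_1\lesssim\rho$. With high probability, $\|\Pi^\perp\xi\|^2\lesssim\rho^2$ and $\xi^\top\Pi\bar R\Pi\xi\lesssim\rho\tau^2$. Hence $\|v_0\|_*^2\lesssim\rho$. Since $R_l$ is independent of $v_{l-1}$, Lemma B.2 gives $\|v_l\|_*^2\lesssim\rho$ for all $l\le q+1$.

For fixed $u$ and $l\ge1$, write

$$u^\top(v_l-\bar v_l)=u^\top\bar R^l\xi+\sum_{i=1}^l(\bar R^{l-i}u)^\top(R_i-\bar R)v_{i-1}.$$

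Since $\Omega\preceq2I+\Gamma$, the first term has variance at most $C\rho\|u\|_*^2/n$. Moreover $\|\bar Ru\|_*\le\|u\|_*$. Lemma B.2 therefore gives, with high probability,

$$|u^\top(v_l-\bar v_l)|\lesssim\tau\sqrt\rho\,\|u\|_*.\tag{C.2}$$

The same holds for the independent sequence $v_l'$. Apply (C.2) to the first sequence with $u=v_i'$, and to the second with $u=\bar v_l$. Writing $\bar v(\mathbf c)=\sum_lc_l\bar v_l$, we obtain, for all $\mathbf c$,

$$\big|\langle v(\mathbf c),v'(\mathbf c)\rangle-\|\bar v(\mathbf c)\|^2\big|\le C\tau\rho\|\mathbf c\|^2\le\frac{\tau^2}{2h}\|\mathbf c\|^2.\tag{C.3}$$

The last inequality uses $h\rho/\tau\le(\log p)^{-1/2}$. In particular, the objective in (3.3) is strictly convex.

*Step 2: an oracle inequality.* If $\sum_lc_l=1$, then $\Pi^\perp\bar v(\mathbf c)=\Pi^\perp b$, which does not depend on $\mathbf c$. Define

$$J(\mathbf c)=h\|\Pi\bar v(\mathbf c)\|^2+\tau^2\|\mathbf c\|^2.$$

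By (C.3), $J(\widehat{\mathbf c})\le3J(\mathbf c)$ whenever $\sum_lc_l=1$.

*Step 3: the error at one entry.* Let $u_j=\widehat\Sigma^{-1/2}e_j$. The range of $\Gamma$ consists of the vectors $\widehat\Sigma^{-1/2}Aw$. By Lemma B.1 and (C3),

$$|e_j^\top\widehat\Sigma^{-1}Aw|\lesssim\sqrt h\|Aw\|,\qquad|\beta^\top\Sigma\widehat\Sigma^{-1}Aw|\lesssim\sqrt h\|\beta\|_1\|Aw\|.$$

Thus $\|\Pi u_j\|\lesssim\sqrt h$ and $\sqrt h\|\Pi b\|\lesssim h\rho\le\tau$. It follows that $\|u_j\|_*^2\lesssim\rho^{-1}+h\lesssim\rho^{-1}$. Also $|u_j^\top b-\beta_j|\le\|\widehat\Sigma^{-1}\Sigma-I\|\,\|\beta\|\lesssim\tau$. Now decompose

$$\widehat\beta_j-\beta_j=(u_j^\top b-\beta_j)-u_j^\top\Pi b+u_j^\top\Pi\bar v(\widehat{\mathbf c})+u_j^\top\{v(\widehat{\mathbf c})-\bar v(\widehat{\mathbf c})\}.$$

Applying (C.2) to every $u_j$ yields

$$\|\widehat\beta-\beta\|_\infty^2\lesssim\tau^2+J(\widehat{\mathbf c}).\tag{C.4}$$

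We have used $O(p)$ events, each failing with probability $O(p^{-3})$. The total failure probability is at most $p^{-1}$.

*Step 4: a good polynomial.* Let $x_i=1/(1+t_1\lambda_i)$. For $\theta\in(0,1]$, define $\mathbf c$ by

$$Q(x)=\sum_{l=1}^{q+1}c_lx^l=x\prod_{i:\,1-x_i\ge\theta}\frac{x-x_i}{1-x_i}.$$

Then $\sum_lc_l=Q(1)=1$ and $\|\mathbf c\|_1\le(2/\theta)^q$. If $1-x_i\ge\theta$, then $Q(x_i)=0$. Otherwise every factor of the product lies in $[0,1]$ at $x=x_i$, so

$$\lambda_iQ(x_i)^2\le\lambda_ix_i^2=x_i(1-x_i)/t_1\lesssim\rho\theta.$$

Since $\Pi\bar v(\mathbf c)=Q(\bar R)(\Pi b+g)$, (C.1) gives

$$J(\mathbf c)\lesssim h\rho\theta+\tau^2\theta^{-2q}=\tau^2(\zeta\theta+\theta^{-2q}).$$

The choice $\theta=(1+\zeta)^{-1/(2q+1)}$ gives $J(\mathbf c)\lesssim\psi^2$. Step 2 and (C.4) complete the proof. □

## D Proof for Theorem 2

We use the following consequence of the Cauchy–Schwarz inequality. For distributions $P_0,P_1,\dots,P_d$ and any rule $\widehat j$,

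$$\frac1d\sum_{j=1}^dP_j(\widehat j=j)\le\Big\{\frac1d\max_{j\ge1}\int\Big(\frac{dP_j}{dP_0}\Big)^2dP_0\Big\}^{1/2}.\tag{D.1}$$

If $P_0$ is standard normal and $P_j$ adds an independent random mean $m$, the integral equals $E\exp\langle m,m'\rangle$, where $m'$ is an independent copy of $m$.

Let $y_i=-1$ for subjects in class 1 and $y_i=1$ for all others. Take $\Sigma=I$, and let $\mu_k=\pm\beta/2$ and $\phi_k=\pm\gamma/2$, with the minus sign for class 1. The $n\times p$ data matrix is

$$y\beta^\top/2+\bar UA^\top+Z,\qquad\bar U=U+y\gamma^\top/2,$$

where $U$ and $Z$ are independent standard normal matrices.

Fix a large constant $\zeta_0$. If $q=0$ or $\zeta\le\zeta_0$, take $A=0$ and $\beta=\tau e_j$. The integral in (D.1) is $p^{1/4}$ and $\tau\gtrsim\psi$, so the theorem follows. From now on let $q\ge1$ and $\zeta>\zeta_0$, so that $\theta=\zeta^{-1/(2q+1)}\le1/20$.

### D.1 The prior

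Set

$$\gamma=q^{-1/2}\mathbf 1,\qquad L=\frac{\theta}{q\sqrt{np}}\operatorname{diag}(1,\dots,q),\qquad\mathcal K_l=\operatorname{span}(L\gamma,\dots,L^l\gamma),$$

with $\mathcal K_0=\{0\}$. By the Vandermonde determinant, $\gamma\notin\mathcal K_{q-1}$, and this subspace depends only on $q$. Hence, for a small constant $c_1\le1$, we can choose $a\in\mathbb R^q$ with

$$a\perp\mathcal K_{q-1},\qquad\|a\|^2=c_1h\rho\theta,\qquad|a^\top\gamma|\gtrsim\|a\|\asymp\psi.$$

The first $\lceil p/2\rceil$ rows of $A$ form a matrix $A_0$ with independent $N(0,L)$ rows. Choose $j$ uniformly among the other $\lfloor p/2\rfloor$ indices, which we call candidates. Row $j$ of $A$ is $a^\top$, and the other candidate rows are zero. Finally let $\beta=-(a^\top\gamma)e_j$.

The first block of the data is $X_0=\bar UA_0^\top+Z_0$. Column $j$ is $Ua$ plus noise, because the direct and indirect effects cancel in its mean. The other candidate columns are pure noise.

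Conditions (C1) and (C2) hold. With probability at least $0.9$, we have $A_0^\top A_0\succeq pL/4$ and every row $r$ of $A_0$ satisfies $r^\top L^{-1}r\le C\log p$. On this event, those rows have leverage at most $C\log p/p$. This is at most $h$, because $h\ge\zeta_0\log p/p$. Row $j$ has leverage at most $4a^\top L^{-1}a/p\le4qc_1h\le h$. Thus the prior gives probability at least $0.9$ to the models allowed in the theorem.

### D.2 Revealing a few directions

Let $T=\lceil\log_2n\rceil$, $w_0=y/\sqrt n$ and $g_0=\bar U^\top w_0$. For $l=0,\dots,T-1$, do the following.

1. Let $\widetilde v_l$ be the part of $X_0^\top w_l$ orthogonal to $v_0,\dots,v_{l-1}$. Put $v_l=\widetilde v_l/\|\widetilde v_l\|$ and $f_l=A_0^\top v_l$.
2. Let $\widetilde w_{l+1}$ be the part of $X_0v_l$ orthogonal to $w_0,\dots,w_l$. Put $w_{l+1}=\widetilde w_{l+1}/\|\widetilde w_{l+1}\|$ and $g_{l+1}=\bar U^\top w_{l+1}$.

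Let $\mathcal F$ be the record of all these vectors. Its distribution does not depend on $j$. The matrix $X_0$ is determined by $\mathcal F$ together with the *remaining block*, namely the compression of $X_0$ to the complements of $\{w_0,\dots,w_{T-1}\}$ and $\{v_0,\dots,v_{T-1}\}$. The coordinates of $Ua$ along $w_0,\dots,w_T$ form the vector

$$m_0=\big(a^\top(g_0-\sqrt n\gamma/2),\ a^\top g_1,\dots,a^\top g_T\big).$$

Let $\widetilde U$ be the part of $U$ orthogonal to $w_0,\dots,w_T$, and let $\widetilde A$ be the part of $A_0$ orthogonal to $v_0,\dots,v_{T-1}$. Both are expressed in orthonormal bases determined by $\mathcal F$.

**Lemma D.1.** *Given $\mathcal F$, the matrices $\widetilde U$ and $\widetilde A$ and the noise in the remaining block are independent. The noise is standard normal. The rows of $\widetilde U$ and $\widetilde A$ are independent $N(0,\Psi_T)$ and $N(0,L_T)$, respectively, with $\Psi_T\preceq I$ and $L_T\preceq L$. Moreover, with probability at least $0.9$,*

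$$\|g_T\|\le C,\qquad\|m_0\|^2\le C\|a\|^2(n\theta^{2q}+T).\tag{D.2}$$

**Proof of Lemma D.1.** Put $L_0=L$, $\Psi_0=I$ and

$$L_{l+1}^{-1}=L_l^{-1}+g_lg_l^\top,\qquad\Psi_{l+1}^{-1}=\Psi_l^{-1}+f_lf_l^\top.$$

We prove the distributional statement by induction on the number of steps. It holds when only $g_0$ has been revealed. At step $l$, we have $\widetilde v_l=A_{(l)}g_l+z$. Here $A_{(l)}$ is the unrevealed part of $A_0$, and $z$ is a row of noise that has not yet been used. Gaussian regression gives

$$A_{(l)}=\widetilde v_l(L_{l+1}g_l)^\top+A',$$

where $A'$ is independent of $\widetilde v_l$ and has independent $N(0,L_{l+1})$ rows. The first term lies along $v_l$. Hence the part of $A_{(l)}$ orthogonal to $v_l$ has independent $N(0,L_{l+1})$ rows and is independent of $f_l$. The same argument applies to $\widetilde w_{l+1}$, which completes the induction. It also shows that

$$f_l=\|\widetilde v_l\|L_{l+1}g_l+\eta_l,\qquad g_{l+1}=\|\widetilde w_{l+1}\|\Psi_{l+1}f_l+\eta_l',\tag{D.3}$$

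where, given the past, $\eta_l\sim N(0,L_{l+1})$ and $\eta_l'\sim N(0,\Psi_{l+1})$.

The conditional mean of $\|\widetilde v_l\|^2$ is at most $p(1+g_l^\top L_lg_l)$, and $L_{l+1}g_l=L_lg_l/(1+g_l^\top L_lg_l)$. These facts and their analogues for $\widetilde w_{l+1}$ give

$$E\|f_l\|^2\le p\|L\|^2E\|g_l\|^2+q\|L\|,\qquad E\|g_{l+1}\|^2\le nE\|f_l\|^2+q.$$

Since $np\|L\|^2=\theta^2$ and $n\|L\|\le1$, we obtain $E\|g_l\|^2\lesssim n\theta^{2l}+1$. By Markov's inequality, the following hold together with probability at least $0.9$:

$$\|g_0-\sqrt n\gamma/2\|+\|g_T\|\lesssim1,\qquad\sum_{l=q}^T\|g_l\|^2\lesssim n\theta^{2q}+T,$$

$$\|\widetilde v_l\|\lesssim\sqrt p,\quad\|\widetilde w_{l+1}\|\lesssim\sqrt n,\quad\|\eta_l\|\lesssim n^{-1/2},\quad\|\eta_l'\|\lesssim1\qquad(l<q).$$

It remains to bound $a^\top g_l$ for $1\le l<q$. With $G_l=(g_0,\dots,g_l)$, we have

$$L_{l+1}G_l=LG_l(I+G_l^\top LG_l)^{-1}.$$

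So $L_{l+1}g_l$ is a combination of $Lg_0,\dots,Lg_l$ with coefficients in $[-1,1]$. Likewise, $\Psi_{l+1}f_l$ is such a combination of $f_0,\dots,f_l$.

The vector $g_0$ is within distance $C$ of $\operatorname{span}(\gamma)$, and $\sqrt p\|L\|\le n^{-1/2}$. Induction in (D.3) now shows, for $l<q$, that $f_l$ is within $Cn^{-1/2}$ of $\mathcal K_{l+1}$ and that $g_{l+1}$ is within $C$ of $\mathcal K_{l+1}$. Since $a\perp\mathcal K_{q-1}$, we get $|a^\top g_l|\lesssim\|a\|$ for $1\le l<q$. This proves (D.2). □

### D.3 Completion of the proof

Condition on a record that satisfies (D.2). We have $nh\rho\theta^{2q+1}=\log p$ and $h\rho\theta T\lesssim\log p$. Therefore $\|m_0\|^2\le\frac12\log p$ if $c_1$ is small.

Let $P_j$ be the joint distribution of the remaining block and the candidate columns, conditioned further on $\|\widetilde U\|\le3\sqrt n$. This event has conditional probability at least $0.9$. Let $P_0$ be pure noise. Write $\widetilde U'$ for an independent copy of $\widetilde U$ under this conditioning, and put $O=\widetilde U^\top\widetilde U'$ and $H=g_Tg_T^\top+O$. Then

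$$\int\Big(\frac{dP_j}{dP_0}\Big)^2dP_0=e^{\|m_0\|^2}E\exp\Big\{a^\top Oa+\sum_ir_i^\top Hr_i'\Big\},$$

where the sum runs over at most $p$ independent pairs of independent $N(0,L_T)$ vectors.

Put $B=L_T^{1/2}HL_T^{1/2}$. Then $\|B\|\le\|L\|(C+9n)\le10\theta\le1/2$. Hence, given $H$,

$$Ee^{r_i^\top Hr_i'}=\det(I-BB^\top)^{-1/2}\le e^{\|B\|_F^2}.$$

The product over $i$ is at most $\exp(\theta^2\|H\|_F^2/n)\le C\exp(2\theta^2\|O\|_F^2/n)$. Also $\|a\|^2\le h\rho\le n^{-1/2}$. It follows that

$$\int\Big(\frac{dP_j}{dP_0}\Big)^2dP_0\le C\sqrt p\;E\exp\Big\{\frac{\|O\|_F}{\sqrt n}+\frac{\|O\|_F^2}{200n}\Big\}.$$

Remove the restriction on $\widetilde U$, at the cost of a factor $10/9$. Given $\widetilde U'$, the matrix $O/\sqrt n$ is then a centered normal vector in $\mathbb R^{q^2}$ with covariance at most $9I$. The last expectation is therefore bounded by a constant.

By (D.1), any rule finds $j$ with probability at most $Cp^{-1/4}$ under this conditioning. Restoring the two excluded events, its success probability under the prior is at most $0.2+Cp^{-1/4}\le0.3$. A rule that succeeded with probability above $1/2$ on every model allowed in the theorem would have success probability at least $0.45$ under the prior. This contradiction proves the theorem. □
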